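# ON THE LANDWEBER AND LEVENBERG–MARQUARDT ITERATIONS FOR NONLINEAR ILL-POSED PROBLEMS WITH RANGE INVARIANT DERIVATIVE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Landweber iteration and the Levenberg–Marquardt method with a priori parameters are studied for a nonlinear ill-posed problem $F(x)=y$ in Hilbert spaces with noise level $\delta$. No tangential cone condition is imposed. Instead $F'$ satisfies the Lipschitz range invariance condition used for the iteratively regularized Gauss–Newton method, so that $F=y+K\Phi$ with $K$ linear and $\Phi$ a local diffeomorphism. It is shown that under this condition both methods can diverge, with exact data, from arbitrarily good initial guesses satisfying all Hölder source conditions. Suppose in addition that $\Phi''$ is Lipschitz and that the singular values of the skew-adjoint part of $\Phi'(x)^{-1}\Phi''(x)(v,\cdot)$ are $O(\gamma_m\|v\|)$, with $\gamma_m$ nonincreasing and up to a Hilbert–Schmidt correction. Then the methods converge locally for all such operators if and only if
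$$\sum_{m\ge1}\frac{\gamma_m}{m}<\infty .$$
In this case they satisfy, with an a posteriori stopping rule, an oracle inequality with respect to the noise-free iterates. Under range invariance alone an oracle inequality holds if the initial error $e$ is small compared with $1/\log\log(e/\delta)$, and this order is sharp. The convergence theorem covers the identification of a potential from a nonvanishing state and Hammerstein equations of the first kind with nondegenerate nonlinearity, for every bounded linear observation operator.

## 1. INTRODUCTION

Let $F$ be a Fréchet differentiable operator between real Hilbert spaces $X$ and $Y$. We want to recover a solution $x^\dagger$ of the ill-posed equation
$$F(x)=y \tag{1}$$
from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, starting from a guess $x_0^\delta=x_0$. Bakushinskii's iteratively regularized Gauss–Newton method [1] does this by
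$$x_{k+1}^\delta=x_k^\delta-\big(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\big)^{-1}\big(F'(x_k^\delta)^*(F(x_k^\delta)-y^\delta)+\alpha_k(x_k^\delta-x_0)\big). \tag{2}$$
Jin [9] analysed (2) under the range invariance condition
$$(F'(x)-F'(z))v=F'(z)h(x,z,v),\qquad \|h(x,z,v)\|\le K_0\|x-z\|\,\|v\|, \tag{3}$$
for $x,z$ near $x^\dagger$. He gave an a posteriori stopping index $k_\delta$ such that, if $K_0\|x_0-x^\dagger\|$ is small,
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_k\Big\{\|x_k-x^\dagger\|+\frac{\delta}{\sqrt{\alpha_k}}\Big\}, \tag{4}$$
where $x_k$ are the iterates for exact data. Condition (3) passes from $F$ to $TF$ for every bounded linear $T$, and so it can be verified for boundary measurements. Range invariance has also been used for other Newton-type schemes [11, 2]. Kaltenbacher [12, 13] has made it the basis of a theory of variational and regularized Newton methods for tomographic problems.

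The proof of (4) depends on the term $\alpha_k(x_k^\delta-x_0)$, which ties every step to $x_0$ and prevents linearization errors from accumulating. The two most basic iterative methods have no such term. We write them together as
$$x_{k+1}^\delta=x_k^\delta-F'(x_k^\delta)^*\big(\alpha_kI+\theta F'(x_k^\delta)F'(x_k^\delta)^*\big)^{-1}(F(x_k^\delta)-y^\delta). \tag{5}$$
The Landweber iteration is the case $\theta=0$, $\alpha_k\equiv1$, and the Levenberg–Marquardt method is the case $\theta=1$. Throughout, (5) means one of these two cases, with
$$\alpha_0=1,\qquad 1\le\frac{\alpha_k}{\alpha_{k+1}}\le r,\qquad s_k:=\frac1{\alpha_k},\qquad t_k:=\sum_{j<k}s_j. \tag{6}$$

The classical theory of (5), see [8, 7, 10], rests on the tangential cone condition
$$\|F(x)-F(z)-F'(x)(x-z)\|\le c_{tc}\|F(x)-F(z)\|,\qquad c_{tc}<1, \tag{7}$$
or on stronger conditions of the same kind. Other approaches use a Newton–Mysovskii condition [4], Hölder stability [3], or generalized convexity of the residual [14]. As explained in [12], condition (7) and its relatives can usually be verified only when the whole state is observed. This raises two questions. Does (5) converge under (3)? If it does, is there an estimate like (4)? We know of no published answer.

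We answer both questions, and the answers are the same for the two methods.

- Condition (3) does not suffice, and Hölder source conditions do not help. The iterates for exact data can tend to infinity on a problem for which (2) converges at the rate $O(\delta^{2/3})$.
- Given one more derivative of $\Phi$, convergence and an analogue of (4) hold if a certain skew-adjoint operator satisfies a weak compactness condition. The summability required in this condition cannot be relaxed.
- Under (3) alone, an analogue of (4) holds in a ball whose radius has the order $1/\log\log(1/\delta)$, and this order cannot be improved.

The mechanism is as follows. Under (3), the error identity for (5) contains a discrete line integral along the path of the iterates. In logarithmic time only the squares of the increments of this path are summable, which is the borderline case for Young's integral [17]. As in the theory of rough paths [15], the integral is then governed by the area swept out by the path. The increments turn out to be almost orthogonal, so the area behaves like a triangular truncation. This leads to the condition $\sum\gamma_m/m<\infty$, known from Macaev's work on that truncation [16, 6]. We borrow Young's device of removing partition points, and the idea in [8] of comparing an iterate with a later one. No theorem from these works is needed in the proofs.

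Section 2 states the results and Section 3 gives two applications. The estimate of the line integral is proved in Section 4, and the theorems are proved in Section 5.

## 2. THE ASSUMPTIONS AND MAIN RESULTS

We stop the iteration by the following rule.

**Rule 2.1.** Let $c\ge4$. With $\rho_k^\delta=F(x_k^\delta)-y^\delta$, let $k_\delta$ be the first integer $k$ such that
$$\alpha_k\Big(\rho_k^\delta,\big(\alpha_kI+\theta F'(x_k^\delta)F'(x_k^\delta)^*\big)^{-1}\rho_k^\delta\Big)\le c\delta^2. \tag{8}$$

For $\theta=0$ this is the discrepancy principle. For $\theta=1$ it is the rule used for (2) in [9], which goes back to the parameter choice in [5].

It is convenient to use (3) in integrated form; compare [4, Remark 2.2] and [12].

**Assumption 2.1.** For some $L>0$, the operator $F$ is defined on the ball $B=\{x:\|x-x^\dagger\|\le 1/(2L)\}$ and
$$F(x)=y+K\Phi(x),\qquad \Phi(x^\dagger)=0,\qquad \Phi'(x^\dagger)=I,\qquad \|\Phi'(x)-\Phi'(z)\|\le L\|x-z\| \tag{9}$$
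for $x,z\in B$. Here $\Phi:B\to X$ is differentiable and $K=F'(x^\dagger)$ satisfies $\|K\|\le1/3$.

The bound on $K$ is a scaling of (1). Apart from it, Assumption 2.1 is equivalent to the validity of (3) on some ball. Indeed, (9) gives (3) with $K_0=2L$.

Conversely, assume (3), let $P$ be the orthogonal projection onto $\mathcal N(K)^\perp$, and put $R(x)v=v+Ph(x,x^\dagger,v)$. Then $R(x)$ is linear, $F'(x)=KR(x)$, and $(R(x)-R(z))v=PR(z)h(x,z,v)$. Hence $R$ is $2K_0$-Lipschitz near $x^\dagger$. The integral of $R$ around a triangle is annihilated by both $K$ and $I-P$, so it vanishes. Thus $R$ has a primitive $\Phi$ with $\Phi(x^\dagger)=0$, and (9) follows.

Our second assumption refers to a sequence $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Assumption 2.2.** The map $\Phi$ is twice differentiable on $B$ and $\|\Phi''(x)-\Phi''(z)\|\le L^2\|x-z\|$. For all $x\in B$, $v\in X$ and $m\ge1$, the operator $\Gamma(x,v):=\Phi'(x)^{-1}\Phi''(x)(v,\cdot)$ admits a splitting
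$$\Gamma(x,v)-\Gamma(x,v)^*=A_1+A_2,\qquad \|A_1\|\le L\gamma_m\|v\|,\qquad \|A_2\|_{HS}\le L\sqrt m\,\|v\|. \tag{10}$$

No compactness is required of the self-adjoint part of $\Gamma$. If $\Gamma-\Gamma^*$ is compact and its $m$-th singular value is at most $L\gamma_m\|v\|$, then (10) follows by truncating the singular value decomposition. We put
$$\Lambda(N):=1+\sum_{1\le m\le N}\frac{\gamma_m}{m},\qquad 1\le N\le\infty. \tag{11}$$
In particular, a uniform bound for $\Gamma-\Gamma^*$ in any Schatten class of finite exponent gives $\Lambda(\infty)<\infty$.

Let $\{x_k\}$ be the sequence (5) for the exact data $y$.

**Theorem 2.1.** *There are constants $\varepsilon,C>0$, depending only on $r$ and $c$, with the following property. Let Assumptions 2.1 and 2.2 hold with $\Lambda(\infty)<\infty$, and let $L\Lambda(\infty)\|x_0-x^\dagger\|\le\varepsilon$. Then $x_k$ converges to a solution $x_\infty$ of (1) with $\|x_\infty-x^\dagger\|\le\sqrt2\,\|x_0-x^\dagger\|$. For every $\delta>0$, Rule 2.1 defines a finite index $k_\delta$, and*
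$$\|x_{k_\delta}^\delta-x_\infty\|\le C\inf\big\{\|x_k-x_\infty\|+\delta\sqrt{t_k}:\ k=0,1,\dots\big\}. \tag{12}$$

**Corollary 2.1.** *Under the conditions of Theorem 2.1, $x_{k_\delta}^\delta\to x_\infty$ as $\delta\to0$, and $x_\infty=x^\dagger$ if $K$ is injective. If $\|x_k-x_\infty\|=O(t_k^{-\nu})$ for some $\nu>0$, then $\|x_{k_\delta}^\delta-x_\infty\|=O(\delta^{2\nu/(1+2\nu)})$.*

Under our assumptions the speed of $x_k$ is not controlled by source conditions (Remark 5.1). This is why (12) is stated in terms of the noise-free iterates.

Without Assumption 2.2 we lose an iterated logarithm.

**Theorem 2.2.** *There are constants $\varepsilon,C>0$, depending only on $r$ and $c$, with the following property. Let Assumption 2.1 hold and let*
$$L\|x_0-x^\dagger\|\,\log\log\Big(16+\frac{\|x_0-x^\dagger\|}{\delta}\Big)\le\varepsilon. \tag{13}$$
*Then Rule 2.1 defines a finite index $k_\delta$, the iterates $x_k$ below are well defined, and*
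$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\min\big\{\|x_k-x^\dagger\|+\delta\sqrt{t_k}:\ \delta\sqrt{t_k}\le\|x_0-x^\dagger\|\big\}. \tag{14}$$

The indices omitted in (14) would give larger values than $k=0$.

The next two theorems show that both results are sharp. In each of them the method (5) and its parameters are fixed arbitrarily in advance.

**Theorem 2.3.** *Let $\Lambda(\infty)=\infty$. There is an injective operator $F:\ell^2\to\ell^2$ which satisfies Assumptions 2.1 and 2.2 for the given $\{\gamma_m\}$, with $x^\dagger=0$ and $K$ compact and injective. There are also initial guesses $x_0^{(j)}$ with*
$$\lim_{j\to\infty}\|(K^*K)^{-\nu}x_0^{(j)}\|=0\qquad\text{for every }\nu\ge0,$$
*such that, for every $j$, the noise-free iterates starting at $x_0^{(j)}$ satisfy $\|x_k\|\to\infty$.*

These iterates stay a positive distance away from the only solution, and $y^\delta=y$ is admissible for every $\delta$. Hence no stopping rule makes (5) a regularization method for this problem. For the same $F$ and large $j$, the method (2) converges at the rate $O(\delta^{2/3})$ by [9, Corollary 2.1].

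Theorems 2.1 and 2.3 characterize the sequences $\{\gamma_m\}$ for which the whole class of operators gives local convergence. We do not claim that $\Lambda(\infty)<\infty$ is necessary for an individual operator.

**Theorem 2.4.** *There are constants $L,N_0,c_1>0$ with the following property. For every integer $N\ge N_0$ and every $0<a\le c_1/\sqrt{\log N}$, there are an injective operator $F$ on $\mathbb R^{N+1}$ satisfying Assumption 2.1 and an $x_0$ with $\|x_0-x^\dagger\|=a$ such that, for $\delta=4^{-N}a$ and $y^\delta=y$,*
$$\|x_{k_\delta}^\delta-x^\dagger\|\ge\tfrac1{10}\,a^2\log N .$$

Take $a=M/\log N$ with $M$ fixed and $N$ large. The left side of (13) is then at most $2LM$, while (14) would require $C\ge M/10$. So (13) cannot be weakened by any unbounded factor.

## 3. EXAMPLES

In both examples $T$ is an arbitrary bounded linear operator into $Y$, scaled so that $\|K\|\le1/3$. The constant $L$, and hence the radius of convergence, does not depend on $T$.

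**Example 3.1.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, $f\in L^2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$. Let $u(a)$ solve
$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{15}$$
Put $X=L^2(\Omega)$ and $F(a)=Tu(a)$ with $T:H^2(\Omega)\to Y$. The normal derivative on $\partial\Omega$, considered in [9, 11], is one choice of $T$. Suppose that $A(a)=-\Delta+a:H^2\cap H_0^1\to L^2$ is invertible at $a^\dagger$ and that $u(a^\dagger)$ has no zero in $\overline\Omega$.

Near $a^\dagger$ the map $a\mapsto u(a)\in H^2\subset C(\overline\Omega)$ is analytic, and
$$u'(a)v=-A(a)^{-1}(v\,u(a)),\qquad u''(a)(v,w)=-A(a)^{-1}\big(w\,u'(a)v+v\,u'(a)w\big).$$
As in [12], let $\Phi(a)=(a-a^\dagger)u(a)/u(a^\dagger)$. This map is analytic and $u(a)-u(a^\dagger)=u'(a^\dagger)\Phi(a)$, which gives (9). It also gives $u''(a)(v,w)=u'(a)\Gamma(a,v)w$, so that
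$$\Gamma(a,v)w=\frac{u'(a)v}{u(a)}\,w+\frac{v}{u(a)}\,u'(a)w .$$
The first term is a multiplication operator and is self-adjoint. Since $u'(a):L^2\to C(\overline\Omega)$ is bounded, $\sum_i|(u'(a)e_i)(t)|^2\le C$ for every orthonormal basis $\{e_i\}$ and every $t$. Hence the second term has Hilbert–Schmidt norm at most $C\|v\|$.

Thus Assumption 2.2 holds with $\gamma_m\equiv0$ for a suitable $L$, and Theorem 2.1 applies.

**Example 3.2.** Let $X=H^1(0,1)$ and $F(x)=T(\phi\circ x)$, where $\phi$ is smooth and $\phi'\circ x^\dagger$ has no zero in $[0,1]$. The choice $\phi=\exp$ is the usual way to enforce positivity in a linear problem.

Take $\Phi(x)=(\phi(x)-\phi(x^\dagger))/\phi'(x^\dagger)$, which is smooth on $X$. Then $\Gamma(x,v)$ is multiplication by $q=v\,\phi''(x)/\phi'(x)$, and $\|q\|_{H^1}\le C\|v\|_{H^1}$. Moreover
$$((\Gamma-\Gamma^*)w_1,w_2)_{H^1}=\int_0^1q'(w_1w_2'-w_1'w_2)\,dt .$$
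As before, $w\mapsto q'w$ is Hilbert–Schmidt from $H^1$ to $L^2$ with norm at most $C\|q'\|_{L^2}$. So Theorem 2.1 applies with $\gamma_m\equiv0$.

This example is not covered by cone conditions. Let $\phi=\exp$ and $x^\dagger=0$. Let $T:X\to L^2(0,1)$ be convolution with a smooth $1$-periodic kernel whose Fourier coefficients do not vanish. Put
$$x(t)=\epsilon\cos(2\pi nt)-\epsilon^2/4-\epsilon^3,\qquad \epsilon=n^{-2},$$
so that $x\to0$ in $X$ as $n\to\infty$. The mean values of $e^x-1$ and $xe^x$ are $-\epsilon^3+O(\epsilon^4)$ and $\epsilon^2/4+O(\epsilon^3)$. All their other frequencies are multiples of $n$, and $T$ damps these faster than any power of $n$. Therefore
$$\frac{(F'(x)(x-x^\dagger),F(x)-y)}{\|F(x)-y\|^2}\to-\infty .$$
This rules out (7), its weak form, and the conditions $NC(\gamma,\beta)$ of [14] on every ball around $x^\dagger$.

## 4. SOME RESULTS ON A SINGLE SEQUENCE OF ITERATES

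Let Assumption 2.1 hold. Replacing $F$ by $L(F(x^\dagger+\cdot/L)-y)$ and $\delta$ by $L\delta$, we may suppose that $x^\dagger=0$, $y=0$ and $L=1$. With $R=\Phi'$ we have on $B$
$$\|R(x)-I\|\le\|x\|,\qquad \|R(x)^{-1}\|\le2,\qquad \|\Phi(z)-\Phi(x)-R(x)(z-x)\|\le\tfrac12\|z-x\|^2. \tag{16}$$
Let $B_\eta=\{\|x\|\le\eta\}$, where $0<\eta\le1/8$. We treat Theorems 2.1 and 2.2 together: *when Assumption 2.2 is not imposed, we set $\gamma_m\equiv1$.*

In this section $C$ denotes absolute constants, and $\{x_k\}$ is the sequence (5) for an arbitrary right-hand side $\tilde y$. Put
$$R_k=R(x_k),\quad \Delta_k=x_{k+1}-x_k,\quad \rho_k=K\Phi(x_k)-\tilde y,\quad w_k=\rho_k+\theta KR_k\Delta_k,$$
and let $E_k$ be the left side of (8) for this sequence. From (5),
$$\Delta_k=-s_kR_k^*K^*w_k,\qquad E_k=(w_k,\rho_k)=\|w_k\|^2+\theta\|\Delta_k\|^2/s_k . \tag{17}$$
If $\theta=0$, then $\|\Delta_k\|^2\le E_k/4$. Thus $\|\Delta_k\|^2\le s_kE_k$ in both cases. If $\theta=1$, then
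$$E_k=\min_{h\in X}\big\{\|\rho_k+KR_kh\|^2+\|h\|^2/s_k\big\}. \tag{18}$$

**Lemma 4.1.** *If $x_k,x_{k+1}\in B_\eta$, then*
$$E_{k+1}\le E_k-\frac{\|\Delta_k\|^2}{2s_k}, \tag{19}$$
*and there is $\hat z_{k+1}\in X$ with*
$$\|\hat z_{k+1}-\Phi(x_{k+1})\|\le\tfrac12\|\Delta_k\|^2,\qquad \|K\hat z_{k+1}-\tilde y\|^2\le E_k. \tag{20}$$

*Proof.* Let $q=\Phi(x_{k+1})-\Phi(x_k)-R_k\Delta_k$. Then $\|q\|\le\frac12\|\Delta_k\|^2\le\frac18\|\Delta_k\|$.

If $\theta=1$, then $\rho_{k+1}=w_k+Kq$. Taking $h=-R_{k+1}^{-1}q$ in (18) at the index $k+1$ gives (19), and $\hat z_{k+1}=\Phi(x_{k+1})-q$ satisfies (20).

If $\theta=0$, then
$$E_{k+1}-E_k=-2(\Delta_k,\Delta_k+R_k^{-1}q)+\|F(x_{k+1})-F(x_k)\|^2\le\big(-\tfrac32+\tfrac14\big)\|\Delta_k\|^2,$$
and we take $\hat z_{k+1}=\Phi(x_{k+1})$. $\square$

If $x_a,\dots,x_b\in B_\eta$, then (19) and the Cauchy–Schwarz inequality give
$$\Big(\sum_{a\le k<b}\|\Delta_k\|\Big)^2\le2(t_b-t_a)E_a. \tag{21}$$

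For $p,\zeta\in X$ define the vector field
$$f_{p,\zeta}(x)=x-p-R(x)^{-1}(\Phi(x)-\zeta).$$
By (17) we have the error identity
$$\|x_{k+1}-p\|^2-\|x_k-p\|^2=\|\Delta_k\|^2-2s_k\big(w_k,K(\Phi(x_k)-\zeta)\big)+2\big(f_{p,\zeta}(x_k),\Delta_k\big). \tag{22}$$
Our task is to sum the last term.

Call a field $f:B_\eta\to X$ *$\mu$-admissible* if it is $\mu$-Lipschitz. When Assumption 2.2 is imposed, we also require that $f'$ exists and is $(\mu/\eta)$-Lipschitz, and that for every $x$ and $m$,
$$f'(x)-f'(x)^*=A_1+A_2\quad\text{with}\quad\|A_1\|\le\mu\gamma_m,\quad \|A_2\|_{HS}\le\mu\sqrt m .$$

**Lemma 4.2.** *For every $\zeta\in X$ the field $R(\cdot)^{-1}\zeta$ is $C\|\zeta\|$-admissible. If $p\in B_\eta$ and $\|\zeta\|\le2\eta$, then $f_{p,\zeta}$ is $C\eta$-admissible and*
$$\|f_{p,\zeta}(x)\|\le\|x-p\|^2+2\|\zeta-\Phi(p)\| .$$

*Proof.* The last inequality follows from (16). The Lipschitz bounds follow from (16), from $\|R(x)^{-1}-R(z)^{-1}\|\le4\|x-z\|$, and from
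$$f_{p,\zeta}(x)-f_{p,\zeta}(z)=R(x)^{-1}\big(\Phi(z)-\Phi(x)-R(x)(z-x)\big)-\big(R(x)^{-1}-R(z)^{-1}\big)(\Phi(z)-\zeta).$$
Under Assumption 2.2 the derivatives of the two fields are $-\Gamma(x,R(x)^{-1}\zeta)$ and $\Gamma(x,R(x)^{-1}(\Phi(x)-\zeta))$. They are Lipschitz with constants $C\|\zeta\|$ and $C$, and (10) provides the splittings. $\square$

The next lemma is the central estimate.

**Lemma 4.3.** *There is an absolute constant $\eta_0>0$ with the following property. Let $a<b$ and*
$$x_a,\dots,x_b\in B_\eta,\qquad D:=\sum_{a\le k<b}s_kE_k\le\eta^2,\qquad \eta\Lambda\le\eta_0, \tag{23}$$
*where $\Lambda\ge\Lambda(1+\log_2t_b)$. Then, for every $\mu$-admissible $f$,*
$$\|x_b-x_a\|^2\le72D,\qquad \Big|\sum_{a\le k<b}(f(x_k)-f(x_a),\Delta_k)\Big|\le C\Lambda\mu D. \tag{24}$$

*Proof. Step 1: dyadic blocks.* Let $\tau_k=t_{k+1}-t_a\ge1$, and group the indices $a\le k<b$ by the value of $\lfloor\log_2\tau_k\rfloor$. This gives $N\le1+\log_2t_b$ nonempty blocks, the $j$-th being $k_{j-1}\le k<k_j$. Put
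$$p_j=x_{k_j},\qquad \omega_j=2\tau_{k_{j-1}}E_{k_{j-1}},\qquad \omega(i,j)=\omega_{i+1}+\dots+\omega_j .$$
By (19) and (21), with $k$ ranging over the $j$-th block,
$$\max_k\tau_kE_k\le\omega_j,\qquad \sum_ks_kE_k\le\omega_j,\qquad \Big(\sum_k\|\Delta_k\|\Big)^2\le2\omega_j. \tag{25}$$
In particular $\|\hat z_{k_j}-\Phi(p_j)\|\le\omega_j/2$.

The function equal to $E_k$ on $(\tau_k-s_k,\tau_k]$ is nonincreasing and has integral $D$. The weight $\omega_j$ is at most four times its integral over $(\tau_{k_{j-1}}/2,\tau_{k_{j-1}}]$, and no point lies in more than two of these intervals. Hence $\omega(0,N)\le8D$.

It therefore suffices to prove, for $0\le i<j\le N$ and an absolute constant $C_*$,
$$\|p_j-p_i\|^2\le9\,\omega(i,j), \tag{26}$$
$$\Big|\sum_{k_i\le k<k_j}(f(x_k)-f(p_i),\Delta_k)\Big|\le C_*\Lambda\mu\,\omega(i,j)\quad\text{for all $\mu$ and all $\mu$-admissible }f. \tag{27}$$
We use induction on $j-i$. We shall choose $\eta_0\le1/C_*$, and the constants $C$ below are then independent of $C_*$.

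Fix $i<j$ and assume (26) and (27) for all shorter intervals. Write $\omega=\omega(i,j)\le8\eta^2$; we may suppose $\omega>0$. By the induction hypothesis and the triangle inequality, or by (25) if $j=i+1$,
$$\|p_{j'}-p_{i'}\|^2\le18\,\omega(i',j'),\qquad i\le i'<j'\le j. \tag{28}$$

*Step 2: removal of vertices.* By (25), the sum $\sum_{k_i\le k<k_j}(f(x_k),\Delta_k)$ differs by at most $C\mu\omega$ from the line integral of $f$ along the polygon $p_i,p_{i+1},\dots,p_j$. By (28), the integral along the segment $[p_i,p_j]$ differs by at most $C\mu\omega$ from $(f(p_i),p_j-p_i)$. We pass from the polygon to the segment in rounds.

Suppose the current polygon has $n\ge2$ edges, and give the edge $[p_{i'},p_{j'}]$ the weight $\omega(i',j')$. Form $\lfloor n/2\rfloor$ disjoint pairs of consecutive edges and select the lighter half of these pairs, rounding up. Each selected pair has weight at most
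$$\kappa:=6\omega/n .$$
Remove the middle vertex of each selected pair. At most $5n/6$ edges remain. We claim that this changes the line integral by at most
$$C\mu\omega\big(\gamma_m+n^{-1/12}\big),\qquad m=\lceil n^{1/6}\rceil . \tag{29}$$

The values of $n$ decrease geometrically, so for each $l$ only a bounded number of rounds have $2^l\le m<2^{l+1}$. Also $\sum_{2^l\le N}\gamma_{2^l}\le2\Lambda(N)$. Summing (29) over the rounds thus gives $C\Lambda\mu\omega$. This proves (27) and fixes $C_*$.

*Step 3: proof of (29).* Let the selected pairs, in their natural order, have the vertices $p_{a_l},p_{b_l},p_{c_l}$. Put $u_l=p_{b_l}-p_{a_l}$ and $v_l=p_{c_l}-p_{b_l}$. By (28) these vectors have norm at most $C\sqrt\kappa$.

The change in the integral is the sum of the integrals $I_l$ of $f$ around the corresponding triangles. Since $f$ is $\mu$-Lipschitz, $|I_l|\le C\mu\kappa$. This gives (29) when $\gamma_m\equiv1$. For the rest of this step let Assumption 2.2 hold.

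Group the triangles into at most $2n^{2/3}$ clusters according to the value of $\lfloor n^{2/3}\omega(i,a_l)/\omega\rfloor$. The weight between the first and last vertex of a cluster is at most $7\omega n^{-2/3}$. By (28), each cluster has diameter at most $C\eta n^{-1/3}$. Note also that $\sqrt\kappa\le C\eta n^{-1/3}$.

We show that, for $l<l'$ in the same cluster,
$$|(v_l,v_{l'})|\le C\kappa\big(2^{-(l'-l)/2}+n^{-1/3}\big). \tag{30}$$
Let $\zeta=\hat z_{k_{c_{l'}}}-\hat z_{k_{b_{l'}}}$. The blocks numbered $b_{l'}$ and $c_{l'}$ belong to a selected pair and so have weight at most $\kappa$. Hence
$$\|\zeta\|\le C\sqrt\kappa,\qquad \|R(p_{b_l})^{-1}\zeta-v_{l'}\|\le C\sqrt\kappa\,n^{-1/3}. \tag{31}$$

Let $k'$ and $k''$ be the last indices of the blocks numbered $c_l$ and $b_{l'}$. Since $b_{l'}-c_l\ge l'-l$, we have $\tau_{k'}\le2^{1-(l'-l)}\tau_{k''}$. By (19) and (20), $\|K\zeta\|\le2E_{k''}^{1/2}$. Summing over $k_{b_l}\le k<k_{c_l}$ and using (17) and (25), we get
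$$\Big|\sum_k(R_k^{-1}\zeta,\Delta_k)\Big|=\Big|\sum_ks_k(K\zeta,w_k)\Big|\le2E_{k''}^{1/2}(\tau_{k'}\kappa)^{1/2}\le C\kappa\,2^{-(l'-l)/2}.$$
Now apply (27) on the shorter interval $(b_l,c_l)$ to the field $R(\cdot)^{-1}\zeta$. It shows that the sum on the left differs from $(R(p_{b_l})^{-1}\zeta,v_l)$ by at most
$$CC_*\Lambda\kappa^{3/2}\le C(C_*\Lambda\eta)\kappa n^{-1/3}\le C\kappa n^{-1/3}.$$
Together with (31) this proves (30).

Consider a cluster of $M$ triangles and one of its vertices $\bar p$. Stokes' formula and the Lipschitz bound for $f'$ give
$$\big|I_l-\tfrac12\big((f'(\bar p)-f'(\bar p)^*)u_l,v_l\big)\big|\le C\mu\kappa n^{-1/3}.$$
Split $f'(\bar p)-f'(\bar p)^*=A_1+A_2$ at the index $m$. The contribution of $A_1$ to the cluster is at most $C\mu\gamma_m\kappa M$. By (30),
$$\Big|\sum_l(A_2u_l,v_l)\Big|\le\|A_2\|_{HS}\Big(\sum_{l,l'}(u_l,u_{l'})(v_l,v_{l'})\Big)^{1/2}\le C\mu\sqrt m\,\kappa\big(\sqrt M+Mn^{-1/6}\big).$$
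Over all clusters, $\sum M\le n$ and $\sum\sqrt M\le\sqrt2\,n^{5/6}$. Hence
$$\Big|\sum_l I_l\Big|\le C\mu\omega\big(n^{-1/3}+\gamma_m+\sqrt m\,n^{-1/6}\big),$$
which gives (29).

*Step 4: proof of (26).* Use (22) with $p=p_j$ and $\zeta=\hat z_{k_j}$, noting that $\|\zeta\|\le2\eta$. For $k_i\le k<k_j$, (17), (19) and (20) give
$$\big(w_k,K(\Phi(x_k)-\zeta)\big)=E_k-(w_k,K\zeta-\tilde y)\le2E_k .$$
Let $d=\|p_j-p_i\|\le2\eta$. Sum (22) over these $k$, and use Lemma 4.2 and the estimate (27) just proved. This yields
$$d^2\le4\omega+2(d^2+\omega)d+CC_*\Lambda\eta\,\omega .$$
For small $\eta_0$ it follows that $d^2\le9\omega$, and the induction is complete. $\square$

We decrease $\eta_0$ once more in the next lemma.

**Lemma 4.4.** *Assume (23). Let $\|\tilde y\|\le\delta$, where $\delta\ge0$, and let $E_k\ge4\delta^2$ for $a\le k<b$. Then every solution $x^*\in B_\eta$ of (1) satisfies*
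$$\|x_b-x^*\|^2+\tfrac12D\le2\|x_a-x^*\|^2. \tag{32}$$

*Proof.* Take $p=x^*$ and $\zeta=\Phi(x^*)$ in (22), so that $K\zeta=0$. The first two terms on the right add up to at most $\|\Delta_k\|^2-2s_kE_k+2s_k\delta\|w_k\|$. For $\theta=1$ this is at most $s_k(\delta^2-E_k)$ by (17). For $\theta=0$ it is at most $(\frac14-2+1)E_k$. In both cases it is at most $-\frac34s_kE_k$.

By Lemmas 4.2 and 4.3, the sum of the last terms is at most
$$4\eta\|x_a-x^*\|^2+C\Lambda\eta D\le\|x_a-x^*\|^2+D/4 .\qquad\square$$

From now on we assume
$$e:=\|x_0\|>0,\qquad \eta=7re,\qquad 1\le t_*\le\infty,\qquad \eta\,\Lambda(1+\log_2t_*)\le\eta_0. \tag{33}$$

**Lemma 4.5.** *Assume (33) and $\|\tilde y\|\le\delta$, where $\delta\ge0$. As long as $t_n\le t_*$ and $E_k\ge4\delta^2$ for all $k<n$, the iterate $x_n$ is well defined and*
$$\|x_n\|^2\le2e^2,\qquad \sum_{k<n}s_kE_k\le4e^2. \tag{34}$$

*Proof.* Suppose (34) holds up to $n$, and that $t_{n+1}\le t_*$ and $E_n\ge4\delta^2$. If $\theta=1$, then (18) with $h=-R_n^{-1}\Phi(x_n)$ gives $E_n\le\delta^2+9\|x_n\|^2/s_n$. If $\theta=0$, then $E_n^{1/2}\le\delta+\|x_n\|/2$. In both cases $s_nE_n\le12\|x_n\|^2\le24e^2$.

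Hence $\|x_{n+1}\|\le(\sqrt2+\sqrt{24})e\le\eta$ and $\sum_{k\le n}s_kE_k\le28e^2\le\eta^2$. Lemma 4.4 with $a=0$, $b=n+1$ and $x^*=0$ gives (34) for $n+1$. $\square$

## 5. PROOFS OF MAIN RESULTS

We keep the normalization of Section 4 until the proof of Corollary 2.1 is complete. Quantities for $y^\delta$ carry the superscript $\delta$, and those for exact data carry none. Constants $C$ may now depend on $r$, and on $c$ where Rule 2.1 is used. We begin with a counterpart of the stability estimate [9, Lemma 5.1].

**Lemma 5.1.** *Let $x_k,x_k^\delta\in B_\eta$ for $k\le n$, and let $\sum_{k<n}s_kE_k\le\eta^2$. If $\eta$ is small enough in terms of $r$, then*
$$\|x_k^\delta-x_k\|\le C\delta\sqrt{t_k}\quad(k\le n),\qquad \big|(E_k^\delta)^{1/2}-E_k^{1/2}\big|\le C\delta\quad(k<n).$$

*Proof.* Put
$$d_k=x_k^\delta-x_k,\quad h_k=\Delta_k^\delta-\Delta_k,\quad W_k=w_k^\delta-w_k,\quad \sigma_k=\eta\|h_k\|+\|\Delta_k\|\|d_k\|,$$
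and $\sigma_{-1}=0$. Then $\sigma_k\le2\eta(\|d_k\|+\|h_k\|)$. By (16), (17) and the Lipschitz continuity of $R$, each of the three vectors
$$-s_kK^*W_k,\qquad R_k^\delta\Delta_k^\delta-R_k\Delta_k,\qquad \Phi(x_{k+1}^\delta)-\Phi(x_k^\delta)-\Phi(x_{k+1})+\Phi(x_k) \tag{35}$$
differs from $h_k$ by at most $4\sigma_k$. Moreover $W_k=K\zeta_k-y^\delta$, where
$$\zeta_k=\Phi(x_k^\delta)-\Phi(x_k)+\theta(R_k^\delta\Delta_k^\delta-R_k\Delta_k),\qquad \|\zeta_k-d_k-\theta h_k\|\le C\eta(\|d_k\|+\|h_k\|).$$

Consider the identity
$$\|d_{k+1}\|^2-\|d_k\|^2=2(h_k,d_k+\theta h_k)+(1-2\theta)\|h_k\|^2 .$$
Up to an error $C\sigma_k(\|d_k\|+\|h_k\|)$, its first term equals
$$-2s_k(W_k,K\zeta_k)\le s_k(\delta^2-\|W_k\|^2).$$
If $\theta=0$, then $\|h_k\|^2\le\frac29\|W_k\|^2+C\sigma_k^2$. So in both cases
$$\|d_{k+1}\|^2-\|d_k\|^2+\tfrac12s_k\|W_k\|^2\le s_k\delta^2+C\sigma_k(\|d_k\|+\|h_k\|). \tag{36}$$

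Next let $\zeta_{-1}=0$, $W_{-1}=-y^\delta$ and $V_k=W_{k-\theta}$. Then $\|V_0\|\le\delta$ and $V_{k+1}-V_k=Kh_k'$, where $h_k'=\zeta_{k+1-\theta}-\zeta_{k-\theta}$. By (35), $\|h_k'-h_k\|\le C(\sigma_k+\sigma_{k-1})$. Therefore
$$\|V_{k+1}\|^2-\|V_k\|^2=2(K^*W_k,h_k')+(1-2\theta)\|Kh_k'\|^2\le\frac{-\|h_k\|^2+C(\sigma_k^2+\sigma_{k-1}^2)}{s_k}. \tag{37}$$

Let $\beta_k=t_{k+1}/s_k$, so that $1\le\beta_k$ and $\beta_{k+1}\le2\beta_k$. For $1\le l\le n$, multiply (37) by $t_{k+1}$ and sum by parts over $k<l$. This produces the term
$$\sum_{k<l}s_k\|V_k\|^2\le\delta^2+r\sum_{k<l}s_k\|W_k\|^2,$$
which is controlled by summing (36). We obtain
$$Q_l:=\|d_l\|^2+t_l\|V_l\|^2+\sum_{k<l}\beta_k\|h_k\|^2\le C\delta^2t_l+C\sum_{k<l}\big(\beta_k\sigma_k^2+\sigma_k(\|d_k\|+\|h_k\|)\big).$$
Each summand on the right is at most $C\eta\beta_k\|h_k\|^2+C\chi_k\|d_k\|^2$, where
$$\chi_k=\eta/\beta_k+\beta_k\|\Delta_k\|^2/\eta .$$
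For small $\eta$ the first part can be absorbed, and
$$Q_l\le C_1\Big(\delta^2t_l+\sum_{k<l}\chi_k\|d_k\|^2\Big).$$

By (19),
$$\sum_{k<l}\beta_k\|\Delta_k\|^2\le2\sum_{k<l}t_{k+1}(E_k-E_{k+1})\le2\sum_{k<l}s_kE_k\le2\eta^2,$$
so $\sum_{k<l}\chi_kt_k\le3\eta t_l$. If $6C_1\eta\le1$, induction gives $Q_l\le2C_1\delta^2t_l$.

This proves the first assertion. It also gives $\|W_k\|^2+\|h_k\|^2/s_k\le C\delta^2$ for $k<n$, and the second assertion follows from (17). $\square$

*Proof of Theorems 2.1 and 2.2.* If $x_0=x^\dagger$, then $k_\delta=0$ and there is nothing to prove. Otherwise take $t_*=\infty$ for Theorem 2.1 and $t_*=1+(1+r)e^2/\delta^2$ for Theorem 2.2. In the second case
$$\Lambda(1+\log_2t_*)\le C\log\log(16+e/\delta).$$
So in both cases (33) and the smallness condition of Lemma 5.1 hold when $\varepsilon$ is small.

By Lemma 4.5 with $\delta=0$, the noise-free iterates satisfy (34) whenever $t_n\le t_*$. If $t_*=\infty$, then $\sum s_kE_k<\infty$, and the first inequality in (24) shows that $\{x_k\}$ is a Cauchy sequence. Since $w_k\to0$ and $\Delta_k\to0$, also $\rho_k\to0$. Hence the limit $x_\infty$ solves (1), and $\|x_\infty\|\le\sqrt2\,e$.

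Now consider the noisy iterates. If $t_n\le t_*$ and (8) fails for all $k<n$, then (34) gives $t_n\le e^2/\delta^2$. Hence $t_{n+1}\le1+(1+r)t_n\le t_*$. By induction the iteration is well defined until it stops, and it stops at a finite index $l=k_\delta$ with $t_{l+1}\le t_*$.

If $l\ge1$, then $\|\Delta_l^\delta\|^2\le rs_{l-1}E_{l-1}^\delta\le4re^2$, so $x_{l+1}^\delta\in B_\eta$. Lemma 5.1 with $n=l+1$ gives
$$\|x_k^\delta-x_k\|\le C\delta\sqrt{t_k}\quad(k\le l),\qquad E_l\le C\delta^2. \tag{38}$$
If $l=0$, then (38) follows directly from (8).

Let $x^*\in B_\eta$ be a solution and let $t_k\le t_*$. For $k\ge l$, (21) and (38) give
$$\|x_l^\delta-x^*\|\le\|x_l^\delta-x_l\|+\|x_l-x_k\|+\|x_k-x^*\|\le\|x_k-x^*\|+C\delta\sqrt{t_k}.$$
For $k<l$, apply Lemma 4.4 to the noisy iterates with $a=k$ and $b=l$. With (38) this gives
$$\|x_l^\delta-x^*\|\le\sqrt2\,\|x_k^\delta-x^*\|\le\sqrt2\,\|x_k-x^*\|+C\delta\sqrt{t_k}.$$
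The choices $x^*=x_\infty$ and $x^*=x^\dagger$ give (12) and (14). $\square$

*Proof of Corollary 2.1.* In (12), first let $\delta\to0$ with $k$ fixed, and then let $k\to\infty$. If $K$ is injective, then $\Phi(x_\infty)=0$, and (16) gives $x_\infty=0$. For the rate, use in (12) the first $k$ with $t_k\ge\delta^{-2/(1+2\nu)}$. $\square$

The counterexamples are built from a skew-symmetric matrix with a large triangular part.

**Lemma 5.2.** *For $N\ge4$ there is a real skew-symmetric $N\times N$ matrix $H$ whose $m$-th singular value is at most $\gamma_m$ and for which*
$$\max_j\sum_l|H_{jl}|\le C\Lambda(N),\qquad \frac1N\sum_{j<l}H_{jl}\ge\frac{\Lambda(N)}4-C. \tag{39}$$

*Proof.* Let $H_{jl}=h(l-j)$, where
$$h(d)=\frac2N\sum_{1\le m\le N/4}\gamma_{2m}\sin\frac{2\pi md}N .$$
This circulant matrix has the eigenvalues $\pm i\gamma_{2m}$ for $m\le N/4$, and its other eigenvalues are zero. This gives the bound on the singular values.

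Let $1\le d\le N/2$ and $M=\lfloor N/d\rfloor$. Use $|\sin t|\le|t|$ for $m\le M$, and summation by parts for $m>M$. Then
$$|h(d)|\le\frac{Cd}{N^2}\sum_{m\le M}m\gamma_m+\frac{\gamma_M}{d}\le\frac{Cd}{N^2}\sum_{m\le N/d}m\gamma_m .$$
Summing over $d$ and interchanging the sums gives the first bound in (39).

Finally, $\sum_{d=1}^{N-1}(N-d)\sin(2\pi md/N)=\frac N2\cot(\pi m/N)$. Hence
$$\frac1N\sum_{j<l}H_{jl}=\frac1N\sum_{m\le N/4}\gamma_{2m}\cot\frac{\pi m}N\ge\sum_{m\le N/4}\frac{\gamma_{2m}}{4m}\ge\frac{\Lambda(N)}4-C.\qquad\square$$

Fix $0<\lambda\le1/9$. Put $\lambda_j=2^{-j}\lambda$, $K_N=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_N})$ and $\mathbf 1=N^{-1/2}(1,\dots,1)$. Define
$$G(u,\xi)=K_N\exp(\xi H)u,\qquad (u,\xi)\in\mathbb R^N\times\mathbb R .$$
The iteration removes the components of $u$ one after another. The next lemma shows that $\xi$ records the area swept out in the process.

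**Lemma 5.3.** *Apply (5) to $G(u,\xi)=0$, starting at $(a\mathbf 1,0)$ with $a>0$. Use either the step sizes $s_0,s_1,\dots$ or the shifted sequence $s_1,s_2,\dots$, and let $t_n$ be the sum of the first $n$ of them. There is $c_0>0$, depending only on $r$, with the following property. If $\Lambda(N)\ge1/c_0$ and $\Lambda(N)a^2\le c_0$, then $u_n\to0$, and*
$$|\xi_n|\ge\tfrac18\Lambda(N)a^2\qquad\text{whenever}\quad\|u_n\|\le c_0a\quad\text{or}\quad\lambda_Nt_n\ge1/c_0. \tag{40}$$

*Proof.* Write $\Lambda=\Lambda(N)$ and number the step sizes from $0$. Let
$$S_k=I-s_kK_N^2(I+\theta s_kK_N^2)^{-1},\qquad \bar z_k=aS_{k-1}\cdots S_0\mathbf 1 .$$
The $j$-th diagonal entry $\pi_k(j)$ of $S_{k-1}\cdots S_0$ decreases in $k$, and
$$1-\lambda_jt_k\le\pi_k(j)\le(1+\lambda_jt_k)^{-1}. \tag{41}$$

We first estimate the area of the linear path $\bar z$. Let
$$P_{jl}=\sum_{k\ge0}\pi_k(l)\big(\pi_k(j)-\pi_{k+1}(j)\big)\in[0,1].$$
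For $j\ne l$, split this sum at the first $k$ with $t_k\ge(\lambda_j\lambda_l)^{-1/2}$. At this index $t_k\le(1+r)(\lambda_j\lambda_l)^{-1/2}$. By (41),
$$P_{jl}\ge1-C2^{-(l-j)/2}\quad(j<l),\qquad P_{jl}\le C2^{-(j-l)/2}\quad(j>l).$$
Put $J_n=\sum_{k<n}(H\bar z_k,\bar z_k-\bar z_{k+1})$. Since $|H_{jl}|\le1$, (39) gives
$$J_\infty=\frac{a^2}N\sum_{j,l}H_{jl}P_{jl}\ge a^2\Big(\frac\Lambda4-C\Big),\qquad |J_\infty-J_n|\le C\Lambda\|\bar z_n\|^2. \tag{42}$$

We now compare the nonlinear iteration with $\bar z$. Put $z_k=\exp(\xi_kH)u_k$, $\chi_k=\xi_{k+1}-\xi_k$ and $g_k=s_kK_Nw_k$. The matrix $\exp(\xi H)$ is orthogonal, so $\|z_k\|=\|u_k\|$ and (5) becomes
$$\chi_k=-(Hz_k,g_k),\qquad g_k=(I-S_k)(z_k+\theta\chi_kHz_k),\qquad z_{k+1}=\exp(\chi_kH)(z_k-g_k). \tag{43}$$

Let $U_n=\sum_{k<n}|\chi_k|$ and suppose that $U_n\le1/2$. Since $\|z_{k+1}\|\le(1+|\chi_k|)\|z_k\|$, we have $\|z_k\|\le2a$ for $k\le n$. So for $k<n$,
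$$\|z_{k+1}-S_kz_k\|\le4a|\chi_k|,\qquad |\chi_k+(Hz_k,z_k-z_{k+1})|\le4a^2|\chi_k|. \tag{44}$$

For a sequence $v=(v_0,\dots,v_n)$ in $\mathbb R^N$ define the norm
$$|v|^2=\sum_{j=1}^N\Big(|v_n(j)|+\sum_{k<n}|v_{k+1}(j)-v_k(j)|\Big)^2 .$$
The bracket dominates $\max_k|v_k(j)|$. By (39) and Schur's test, any two sequences satisfy
$$\sum_{k<n}|(Hv_k,v_k'-v_{k+1}')|\le C\Lambda|v|\,|v'|. \tag{45}$$
The coordinates of a solution of $v_{k+1}=S_kv_k$ are monotone and keep their signs. Hence $|\bar z|=a$. By (44) and variation of constants, $|z-\bar z|\le8aU_n$.

Now (44) and (45) give $U_n\le C\Lambda a^2+4a^2U_n$. For small $c_0$ this means $U_n\le Cc_0\le1/4$. By (43), $|\chi_n|\le4a^2(1+|\chi_n|)$, so $|\chi_n|\le1/4$ and $U_{n+1}\le1/2$. By induction these estimates hold for all $n$. The perturbations in (44) are therefore summable, and (41) shows that $z_n\to0$.

Using (44) and (45) once more, we find $|\xi_n+J_n|\le C\Lambda a^2U_n$. With (42) this gives
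$$|\xi_n|\ge\Lambda a^2\big(\tfrac14-Cc_0-C\|\bar z_n\|^2/a^2\big).$$
Finally, $\|\bar z_n\|\le\|u_n\|+8aU_n$ and $\|\bar z_n\|\le a/(1+\lambda_Nt_n)$. Either condition in (40) thus gives $\|\bar z_n\|\le Cc_0a$, and (40) follows for small $c_0$. $\square$

*Proof of Theorem 2.3.* The operator will be an orthogonal sum of finite-dimensional blocks. In each block the first step converts a smooth initial error into the starting point of Lemma 5.3.

Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$, $|\psi|\le1$ and $|\psi'|\le2$. For $i\ge1$ put
$$\kappa=\frac1{i+2},\qquad v_0=2^{-i},\qquad \ell=\frac{\kappa^2v_0}4,\qquad \phi(v)=\ell^3\psi\Big(\frac{v-v_0}\ell\Big).$$
Since $\Lambda(\infty)=\infty$, we can choose $N=N_i$ with $\Lambda(N)\ge1/c_0$ and $a:=(c_0/\Lambda(N))^{1/2}\le\ell^4$. Take $H$ from Lemma 5.2, and $K_N$ with $\lambda=\kappa^2$. On $X_i=\mathbb R\times\mathbb R^N\times\mathbb R$ define
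$$\Phi_i(v,u,\xi)=\big(v+\phi(v)\sin(b\cdot u),\ \exp(\xi H)u,\ \xi\big),\qquad K^{(i)}=\operatorname{diag}(\kappa,K_N,\epsilon_i).$$
Here $b=-\beta(I+\theta K_N^2)\mathbf 1$, and the numbers $\beta\in[0,\frac12]$ and $\epsilon_i\in(0,\kappa]$ are still to be chosen. Note that $\|b\|\le1$.

Start (5) for $K^{(i)}\Phi_i=0$ at $(v_0,0,0)$. Solving (17) for the first step gives the point
$$\big(v_0-\kappa w,\ \beta\kappa\ell^3w\,\mathbf 1,\ 0\big),\qquad w=\frac{\kappa v_0}{1+\theta\kappa^2\big(1+\ell^6\,b\cdot(I+\theta K_N^2)^{-1}b\big)}\in\Big[\frac{\kappa v_0}2,\kappa v_0\Big].$$
The coefficient of $\mathbf 1$ is continuous in $\beta$, vanishes at $\beta=0$, and is at least $\ell^4$ at $\beta=\frac12$. Choose $\beta$ so that it equals $a$.

The first coordinate now lies in $(0,v_0-2\ell]$, where $\phi$ vanishes. From then on it is decoupled from $(u,\xi)$ and decreases to zero. If $\epsilon_i$ were zero, $(u,\xi)$ would follow the iteration of Lemma 5.3, and there would be an $n_i$ with $|\xi_k|\ge c_0/8$ for all $k\ge n_i$. Fix these integers for all $i$, in strictly increasing order. By continuity we can then choose $\epsilon_i>0$ so small that, in the $i$-th block,
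$$|\xi_k|\ge c_0/10\qquad\text{for }n_i\le k\le n_{2i}. \tag{46}$$

Let $X=\bigoplus X_i$, $\Phi=\bigoplus\Phi_i$, $K=\bigoplus K^{(i)}$ and $F=K\Phi$. The operator $K$ is compact and injective, and $\|K\|\le1/3$. Each $\Phi_i$ is injective because $|\phi'|<1$, and $\Phi_i(0)=0$, $\Phi_i'(0)=I$. The derivatives of $\Phi_i$ up to order three are bounded on bounded sets, uniformly in $i$. Hence $F$ is defined on all of $X$. Assumption 2.1 and the smoothness part of Assumption 2.2 hold with a fixed $L$.

To check (10), let $h=(h_i)\in X$ and let $\tilde\xi_i$ be the last coordinate of $h_i$. Near $0$, the operator $\Gamma(x,h)-\Gamma(x,h)^*$ is block diagonal. Its $i$-th block is $2\tilde\xi_i\operatorname{diag}(0,H,0)$ plus an operator of uniformly bounded rank and of norm at most $C\|h_i\|$. By Lemma 5.2, $H$ is the sum of a matrix of norm at most $\gamma_m$ and a matrix of Hilbert–Schmidt norm at most $\sqrt m$. Since $\sum\|h_i\|^2=\|h\|^2$, (10) follows after enlarging $L$.

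Let $x_0^{(j)}$ have the component $(2^{-i},0,0)$ in $X_i$ for $i\ge j$, and $0$ for $i<j$. Then
$$\|(K^*K)^{-\nu}x_0^{(j)}\|^2=\sum_{i\ge j}(i+2)^{4\nu}4^{-i}\to0 .$$
The iteration acts on each block separately. If $n_l\le k<n_{l+1}$, then (46) applies to every $i\ge j$ with $(l+1)/2\le i\le l$. The number of these blocks tends to infinity with $k$, and so $\|x_k\|\to\infty$. $\square$

*Proof of Theorem 2.4.* Take $\gamma_m\equiv1$, so that $\log N\le\Lambda(N)\le2\log N$ for large $N$. Take $\lambda=1/9$ and $c_1=(c_0/2)^{1/2}$. Let
$$F(u,\xi)=(G(u,\xi),\epsilon\xi),\qquad x^\dagger=0,\qquad x_0=(a\mathbf 1,0).$$
For $0<\epsilon\le1/3$ this operator is injective. It satisfies Assumption 2.1 with $\Phi(u,\xi)=(\exp(\xi H)u,\xi)$ and an absolute constant $L$.

First let $\epsilon=0$, so that Lemma 5.3 applies. Along the iteration $\|G'\|\le1$, and hence
$$\frac{\lambda_N\|u_n\|^2}{1+s_n}\le E_n\le\|u_n\|^2 .$$
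Thus $E_{n^*}<c\delta^2$ for some $n^*$. If neither condition in (40) holds at the index $n$, then $1+s_n\le2+rt_n\le C/\lambda_N$. For large $N$ this gives
$$E_n\ge4^{-N}a^2/C>c\,16^{-N}a^2=c\delta^2 .$$
So for every $n\le n^*$, either $E_n>c\delta^2$ or $|\xi_n|>\frac1{10}a^2\log N$.

These finitely many strict inequalities persist for small $\epsilon>0$. Then $k_\delta\le n^*$ and $|\xi_{k_\delta}|>\frac1{10}a^2\log N$. $\square$

**Remark 5.1.** Consider a single block from the proof of Theorem 2.3, with $i$ large and $H=0$. Replace $\mathbb R^N$ by $\ell^2$ and $\mathbf 1$ by any unit vector, and take $\beta=\frac12$. Theorem 2.1 applies with $\gamma_m\equiv0$, and $x_0-x^\dagger$ is an eigenvector of $K^*K$. After one step, however, $u$ is a nonzero multiple of the chosen unit vector, and from then on it follows the linear iteration. The convergence can therefore be arbitrarily slow. No rate follows from a source condition at $x^\dagger$ under the assumptions of Theorem 2.1.
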